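# A Short Convergence Proof for Delayed Star Subgradient Methods in Quasi-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Pankoon and Nimana introduced two delayed star subgradient methods for minimizing a continuous quasi-convex function over a closed convex subset of $\mathbb R^n$. Their main theorem states that the iterates of the first method approach the solution set when the objective is coercive or the constraint set is compact. It assumes a Hölder condition, bounded delays, and nonincreasing, vanishing, nonsummable stepsizes. We prove it by applying a single inequality backward in time. The proof needs neither the Hölder condition nor monotone stepsizes, and it allows unbounded delays if the sum of the stepsizes over the delay window tends to zero. The same inequality gives their other four theorems.

**Keywords:** quasi-convex optimization; star subgradient; delay; convergence analysis

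## 1. Introduction

This note concerns the problem

$$\begin{array}{ll}\text{minimize}& f(x)\\ \text{subject to}& x\in X,\end{array}\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is continuous and quasi-convex, and $X\subset\mathbb R^n$ is closed and convex. The solution set $X^*$ is assumed nonempty, and $f^*$ is the optimal value.

Subgradient methods with normalized steps go back to Shor [1] and Polyak [2]. For problem (1), Kiwiel [3] analyzed the iteration $x_{k+1}=P_X(x_k-\alpha_kg_k)$, in which $g_k$ is a unit star subgradient at $x_k$. Pankoon and Nimana [4] allowed $g_k$ to come from an earlier iterate $x_{k-\tau_k}$. Their methods are called DSSM-I and DSSM-II, the second having a stopping test.

We take their main result to be [4] (Theorem 2), which gives $\operatorname{dist}(x_k,X^*)\to0$ for DSSM-I when $f$ is coercive or $X$ is compact. It assumes that $\tau_k\le\tau$, that $\alpha_k$ is nonincreasing with $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$, and that for some $L,p>0$,

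$$f(x)-f^*\le L\operatorname{dist}(x,X^*)^p\qquad\text{for all }x\in X.\tag{2}$$

The proof in [4], the only earlier one known to us, has five stages:

1. Derive a descent estimate from an inequality of Konnov [5].
2. Show that the iterates visit every set $X\cap\{f\le c\}$ with $c>f^*$ infinitely often.
3. Bound the next distance to $X^*$ separately inside and outside this set.
4. Trap the iterates by induction.
5. Show that the trapping radius tends to zero.

The same scheme appears without delays in Hu, Yu and Yang [6] (Theorem 3.2).

Our proof rests on one implication: *if a late iterate is far from $X^*$, then its predecessor was farther, by at least a fixed multiple of the stepsize in squared distance.* The implication reproduces its own hypothesis one step earlier, so it can be summed backward to a fixed time. As the stepsizes are not summable, only finitely many iterates are far from $X^*$. This replaces stages 2–5, while stage 1 is replaced by a direct use of the definition of a star subgradient. Avoiding Konnov's inequality also closes a gap, since that inequality does not follow from (2) alone (Example 1).

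The ingredients are classical. Comparing a normal vector with a ball inside a sublevel set is the device of [1–3]; see also Nesterov [7] (Lemma 1). In particular, convergence without a Hölder condition is known when there are no delays [3]. Bounding the effect of a delay by recent stepsizes appears in Nedić, Bertsekas and Borkar [8] and in [4]. The backward summation condenses Shor's argument that the iterates enter a neighborhood of $X^*$ and then stay close [1] (Chapter 2). Our contribution is the resulting short proof for the delayed methods, together with its weaker hypotheses.

Section 2 fixes notation. Section 3 proves all five theorems of [4], numbered as they are there. The main result, Theorem 2, relies only on estimate (5) and Lemma 1. Section 4 gives two examples, and Section 5 concludes.

## 2. Preliminaries

We write $d(x):=\operatorname{dist}(x,X^*)$, which is a $1$-Lipschitz function, and $\mathcal B(x;\delta)$ for the open ball with center $x$ and radius $\delta$. The function $f$ is *quasi-convex* if its sublevel sets are convex, and *coercive* if $f(x)\to\infty$ as $\|x\|\to\infty$. Its *star subgradients* at $y$ are the elements of

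$$\partial^\star f(y):=\{g\in\mathbb R^n:\langle g,u-y\rangle\le0\text{ whenever }f(u)<f(y)\}.$$

This set always contains a unit vector, because the open convex set $\{u:f(u)<f(y)\}$ is either empty or can be separated from $y$.

**Fact 1** ([9], Theorem 3.16 and Proposition 4.16). *Every $u\in\mathbb R^n$ has a unique nearest point $P_X(u)$ in $X$, and $\|P_X(u)-z\|\le\|u-z\|$ for all $z\in X$.*

## 3. Algorithms and Convergence Results

Fix stepsizes $\alpha_k>0$ and integer delays $0\le\tau_k\le k$ for $k\ge0$. Requiring $\tau_k\le k$ loses nothing, since [4] sets all iterates of negative index equal to $x_0$. Define

$$e_k:=\alpha_k+2\sum_{i=k-\tau_k}^{k-1}\alpha_i.$$

**Assumption 1.** *$\sum_{k=0}^\infty\alpha_k=\infty$ and $\lim_{k\to\infty}e_k=0$.*

If the delays are bounded and $\alpha_k\to0$, then $e_k\to0$. Hence Assumption 1 holds under the hypotheses of each of Theorems 1–4 in [4].

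### 3.1. Delayed Star Subgradient Method I

> **Algorithm 1** (DSSM-I [4])
>
> **Initialization:** Choose $x_0\in X$.
>
> **Iterative Step:** Put $y_k:=x_{k-\tau_k}$, take a unit vector $g_k\in\partial^\star f(y_k)$, and set
> $$x_{k+1}:=P_X(x_k-\alpha_kg_k).\tag{3}$$

Fact 1 gives $\|x_{i+1}-x_i\|\le\alpha_i$. Therefore

$$\|x_k-y_k\|\le\sum_{i=k-\tau_k}^{k-1}\alpha_i,\tag{4}$$

and so

$$\|x_{k+1}-y_k\|\le\alpha_k+2\|x_k-y_k\|\le e_k.\tag{5}$$

**Lemma 1.** *Let $\{x_k\}$ be generated by DSSM-I, and let $z\in X$ and $r\ge0$. If $f(z+rg_k)<f(y_k)$, then*

$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\alpha_k(2r-e_k).$$

**Proof.** The definition of $\partial^\star f(y_k)$ gives $\langle g_k,z+rg_k-y_k\rangle\le0$, so $\langle g_k,x_k-z\rangle\ge r-\|x_k-y_k\|$. By Fact 1,

$$\|x_{k+1}-z\|^2\le\|x_k-\alpha_kg_k-z\|^2\le\|x_k-z\|^2-2r\alpha_k+\alpha_k\big(\alpha_k+2\|x_k-y_k\|\big).$$

Now apply (5). □

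The first consequence requires no compactness.

**Theorem 1.** *Let $\{x_k\}$ be generated by DSSM-I under Assumption 1. Then $\liminf_{k\to\infty}f(x_k)=f^*$.*

**Proof.** Otherwise there is $c>f^*$ with $f(x_k)\ge c$ for all large $k$. Since $\sum_{i=k-\tau_k}^k\alpha_i\le e_k\to0$ and $\sum_i\alpha_i=\infty$, we have $k-\tau_k\to\infty$. Thus $f(y_k)\ge c$ for all large $k$ as well.

Take $z\in X^*$ and $r>0$ with $f<c$ on $\mathcal B(z;2r)$. For all large $k$ we have $e_k\le r$, and Lemma 1 gives $\|x_{k+1}-z\|^2\le\|x_k-z\|^2-r\alpha_k$. This contradicts $\sum_k\alpha_k=\infty$. □

We now prove the main theorem. The proof does not use Theorem 1.

**Theorem 2.** *Let $\{x_k\}$ be generated by DSSM-I under Assumption 1, and suppose that $f$ is coercive or $X$ is compact. Then:*

*(i) for any $\sigma,L,p>0$ and $\tau\ge0$, all sufficiently large $k$ satisfy*

$$d(x_k)\le\rho(\sigma)+\frac{(\tau+2)\sigma^{1/p}}{2\tau+3},$$

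*where $\rho(\sigma):=\max\{d(x):x\in X,\ f(x)\le f^*+L\sigma\}$;*

*(ii) $\lim_{k\to\infty}d(x_k)=0$ and $\lim_{k\to\infty}f(x_k)=f^*$.*

**Proof.** Fix $\varepsilon>0$. By coercivity or compactness, $f$ attains a minimum $c>f^*$ on the closed set $\{x\in X:d(x)\ge\varepsilon\}$. (If this set is empty, take any $c>f^*$.) The compact set $X^*$ lies in the open set $\{u\in\mathbb R^n:f(u)<c\}$, so there is $r\in(0,\varepsilon]$ with $f(u)<c$ whenever $d(u)\le r$. Choose $N$ such that $e_k\le r$ for all $k\ge N$.

For every $k\ge N$,

$$d(x_{k+1})\ge2\varepsilon\quad\Longrightarrow\quad d(x_k)^2\ge d(x_{k+1})^2+r\alpha_k.\tag{6}$$

Indeed, the hypothesis and (5) give $d(y_k)\ge\varepsilon$. If $z\in X^*$ is nearest to $x_k$, then $f(z+rg_k)<c\le f(y_k)$, and Lemma 1 gives $d(x_{k+1})^2\le\|x_{k+1}-z\|^2\le d(x_k)^2-r\alpha_k$.

Suppose that $d(x_{K+1})\ge2\varepsilon$ for some $K\ge N$. Each application of (6) also yields $d(x_k)\ge2\varepsilon$, so we may apply it for $k=K,K-1,\dots,N$ in turn. This gives

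$$r\sum_{k=N}^K\alpha_k\le d(x_N)^2,$$

which is possible for only finitely many $K$. Hence $d(x_k)\to0$.

Uniform continuity of $f$ on the compact set $\{d\le1\}$ now gives $f(x_k)\to f^*$. Statement (i) follows because its right-hand side is a positive constant. □

The next result strengthens [4] (Corollary 1), which provides one optimal cluster point.

**Corollary 1.** *Let $\{x_k\}$ be generated by DSSM-I under Assumption 1. If $\{x_k\}$ is bounded, then $d(x_k)\to0$. In particular, all its cluster points lie in $X^*$.*

**Proof.** Let $B$ be a closed ball containing the iterates and a point of $X^*$. Since $x_{k+1}\in B$, equation (3) remains true with $X\cap B$ in place of $X$. Apply Theorem 2 to this compact constraint set, whose solution set is $X^*\cap B$. □

### 3.2. Delayed Star Subgradient Method II

> **Algorithm 2** (DSSM-II [4])
>
> **Initialization:** Choose $x_0\in X$.
>
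> **Iterative Step:** If $f(x_k)=f^*$, stop and put $x_j:=x_k$ for all $j>k$. Otherwise perform the step of Algorithm 1.

A run that never stops is a run of DSSM-I in which $f(y_k)>f^*$ for every $k$.

**Theorem 3.** *Let $\{x_k\}$ be generated by DSSM-II under Assumption 1. Then $\|x_k-x_{k-\tau_k}\|\to0$ and $\liminf_{k\to\infty}f(x_k)=f^*$. If, in addition, $\tau_k\le\tau$ for all $k$ and $\{\alpha_k\}$ is nonincreasing, then $\|x_k-x_{k-\tau_k}\|\le\tau\alpha_{k-\tau}$ for all $k\ge\tau$.*

**Proof.** Estimate (4) holds whether or not the method stops, and it gives both statements about $\|x_k-x_{k-\tau_k}\|$. If the method stops, then $f(x_k)=f^*$ for all large $k$. Otherwise Theorem 1 applies. □

Taking $r=0$ in Lemma 1 leads to the standard quasi-Fejér argument (compare [9], Chapter 5), which is also the route taken in [4].

**Theorem 4.** *Let $\{x_k\}$ be generated by DSSM-II with $\tau_k\le\tau$ for all $k$, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$. Then $\{x_k\}$ converges to a point of $X^*$, and $f(x_k)\to f^*$.*

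**Proof.** We may assume that the method never stops. Assumption 1 holds, and the inequality $2\alpha_k\alpha_i\le\alpha_k^2+\alpha_i^2$ gives $\sum_k\alpha_ke_k\le(2\tau+1)\sum_k\alpha_k^2<\infty$. For each $z\in X^*$, Lemma 1 with $r=0$ shows that

$$V_k(z):=\|x_k-z\|^2+\sum_{i=k}^\infty\alpha_ie_i$$

is nonincreasing in $k$. Thus $\{x_k\}$ is bounded, and by Corollary 1 it has a cluster point $\bar x\in X^*$. The monotone sequence $V_k(\bar x)$ tends to zero along a subsequence, so it tends to zero. Hence $x_k\to\bar x$ and $f(x_k)\to f^*$. □

The test point in the last proof is essentially the one used in [4].

**Theorem 5.** *Suppose that $\mathcal B(x^*;\delta)\subset X^*$ for some $\delta>0$, that $\sum_k\alpha_k=\infty$, and that $\limsup_k e_k<2\delta$. Then DSSM-II reaches $X^*$ in finitely many steps. When $\tau_k\le\tau$ for all $k$, the two stepsize conditions hold in each of these cases:*

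*(i) $\alpha_k=\alpha\in\big(0,\frac{2\delta}{2\tau+1}\big)$ for all $k$;*

*(ii) $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$.*

**Proof.** Choose $r\in(0,\delta)$ and $\eta>0$ with $2r-e_k\ge\eta$ for all large $k$. If the method never stops, then $f(x^*+rg_k)=f^*<f(y_k)$ for every $k$. Lemma 1 gives $\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\eta\alpha_k$ for all large $k$, contradicting $\sum_k\alpha_k=\infty$. Finally, $e_k\le(2\tau+1)\alpha<2\delta$ in case (i), and $e_k\to0$ in case (ii). □

**Remark 1.** The interval in (i) contains the interval $\big(0,\frac{2\delta}{2\tau+3}\big)$ of [4] (Theorem 5).

## 4. Examples

**Example 1.** The analysis in [4] starts from its Lemma 2, which deduces from (2) the inequality

$$f(x)-f^*\le L\langle g,x-x^*\rangle^p\tag{7}$$

for a nonoptimal iterate $x$, a point $x^*\in X^*$ and a unit vector $g\in\partial^\star f(x)$. This inequality is valid when the Hölder bound at $x^*$ holds on all of $\mathbb R^n$; see [6] (Lemma 2.1). A bound on $X$ alone is not enough. Take

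$$X=\mathbb R\times\{0\},\qquad f(u,v)=|u|+\sqrt{u^2+|v|}.$$

For $c>0$, the sublevel set $\{f\le c\}$ is the rhombus $2c|u|+|v|\le c^2$. Thus $f$ is continuous, coercive and quasi-convex, with $X^*=\{0\}$. Condition (2) holds with $p=1$ and $L=2$.

At $x=(s,0)$ with $s>0$, the vector $g=(4s,1)/\sqrt{16s^2+1}$ is a unit star subgradient. Here $f(x)-f^*=2s$, whereas $\langle g,x\rangle\le4s^2$. So (7) fails for small $s$, even if $L$ is enlarged. Section 3 shows that the five theorems of [4] nevertheless hold as stated.

**Example 2.** The conclusion of [4] asks how long a star subgradient can be reused. For the convergence in Theorem 2, there is an exact criterion. Suppose that $\sum_k\alpha_k=\infty$, that star subgradients are computed at times $0=k_0<k_1<\cdots$, and that the one computed at $x_{k_j}$ is used for $k_j\le k<k_{j+1}$. Put

$$A_j:=\sum_{k=k_j}^{k_{j+1}-1}\alpha_k.$$

On the $j$th block we have $e_k\le2A_j$, so $A_j\to0$ implies Assumption 1. Conversely, for $f(x)=|x|$ on $X=\mathbb R$ we have $|x_{k_{j+1}}-x_{k_j}|=A_j$, so $d(x_k)\to0$ forces $A_j\to0$.

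Such a schedule therefore guarantees $d(x_k)\to0$ for all problems covered by Theorem 2 if and only if $A_j\to0$. For $\alpha_k=1/(k+1)$, this means $k_{j+1}/k_j\to1$.

## 5. Conclusions

For a coercive objective or a compact constraint set, the convergence of DSSM-I to the solution set under Assumption 1 follows by summing the implication (6) backward. The lemma behind (6) also gives the remaining theorems of Pankoon and Nimana, without the Hölder condition and, apart from the explicit bound in Theorem 3, without monotone stepsizes. The delays enter the convergence arguments only through the numbers $e_k$.
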